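# Dual Adaptivity in Every Round: A Near-Optimal Second-Order Bound for Adaptive Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal algorithm UMA of Zhang, Wang, Tu and Zhou (2019) satisfies two second-order regret bounds on every interval, one suited to exp-concave functions and one to strongly convex functions. Only one of them can be applied to a given interval, which is costly when different types of functions are interleaved. We give a deterministic algorithm, using one gradient per round, that keeps the guarantees of UMA and pays the smaller of the two variance terms *in each round*. On an interval containing $n$ general convex functions and any number of $\alpha$-exp-concave and $\lambda$-strongly convex ones, in unknown order, its regret is $\widetilde O(\sqrt n+d/\alpha+1/\lambda+\sqrt d)$. The corresponding bound for UMA is $\widetilde O(\sqrt{dn}+d/\alpha+d/\lambda+d)$. The dimension $d$ can further be replaced by the rank of the gradients in the exp-concave rounds. Our variance term is the smallest of its kind, up to logarithmic factors. The algorithm is computationally inefficient, so we also give a polynomial-time version with an intermediate bound.

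## 1 Introduction

In online convex optimization (OCO), a learner picks $w_t$ from a convex domain $\Omega\subset\mathbb R^d$ and then pays $f_t(w_t)$ for a convex function $f_t$ (Zinkevich, 2003). Static regret compares the total loss with that of the best fixed decision. In a changing environment one makes this comparison on every interval (Hazan and Seshadhri, 2009; Daniely et al., 2015):
$$\text{SA-Regret}(T,\tau)=\max_{[p,q]\subseteq[T],\ q-p+1=\tau}\ \max_{u\in\Omega}\ \sum_{t=p}^q\big(f_t(w_t)-f_t(u)\big).$$

Zhang et al. (2019) showed that one algorithm, UMA, achieves $O(\sqrt{\tau\log T})$, $O(\frac d\alpha\log\tau\log T)$ and $O(\frac1\lambda\log\tau\log T)$ for convex, $\alpha$-exp-concave and $\lambda$-strongly convex functions. Write
$$g_t=\nabla f_t(w_t),\qquad z_t(u)=\langle g_t,w_t-u\rangle,\qquad r_t(u)=\|g_t\|\,\|w_t-u\|,$$
and omit the argument when it is the comparator $u$. With unit bounds on the gradients and the diameter, their main theorem gives
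$$\sum_{t=p}^q z_t=\widetilde O\Big(\min\Big\{\sqrt{\textstyle\sum_t d z_t^2}+d,\ \sqrt{\textstyle\sum_t\|w_t-u\|^2}+1\Big\}\Big).$$
This suffices when the type of function is constant on $[p,q]$. When types are interleaved, the first branch multiplies the variance of every round by $d$, and the second ignores exp-concavity.

We move the minimum inside the sum. Our algorithm, Round-wise UMA (RUMA), guarantees for every interval and every comparator
$$\sum_{t=p}^q z_t=\widetilde O\Big(\sqrt{\textstyle\sum_t\min\{dz_t^2,\ r_t^2\}}+\sqrt d\Big).\tag{1}$$
A polynomial-time variant, Huberized UMA (HUMA), replaces $r_t^2$ by the geometric mean of the two terms. The table shows the consequences for an interval with $n$ convex rounds, $n'$ rounds that are $\alpha$-exp-concave, and any number of $\lambda$-strongly convex rounds. Logarithms are omitted.

| Guarantee | Variance of round $t$ | Regret |
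|---|---|---|
| UMA, first branch | $dz_t^2$ | $\sqrt{dn}+d/\alpha+d/\lambda+d$ |
| UMA, second branch | $\lVert w_t-u\rVert^2$ | $\sqrt{n+n'}+1/\lambda$ |
| HUMA (Theorem 1) | $\min\{dz_t^2,\sqrt d\,\lvert z_t\rvert r_t\}$ | $d^{1/4}\sqrt n+d/\alpha+\sqrt d/\lambda+\sqrt d$ |
| RUMA (Theorem 2) | $\min\{dz_t^2,r_t^2\}$ | $\sqrt n+d/\alpha+1/\lambda+\sqrt d$ |

For example, take $\alpha=1$, $\lambda=1/d$, $n=d^2$ and $n'\ge d^4$. The bound falls from $d^2$ for UMA to $d^{3/2}$ for HUMA and $d$ for RUMA. To our knowledge, (1) is new even for the single interval $[1,T]$.

## 2 Related work

### 2.1 Static regret

Online Newton step (ONS) has logarithmic regret when the modulus of exp-concavity is known (Hazan et al., 2007). Adaptive online gradient descent (AOGD) handles a varying modulus of strong convexity, provided it is revealed (Bartlett et al., 2008).

Universal methods need neither piece of information. MetaGrad has variance term $dz_t^2$ (van Erven and Koolen, 2016), with refinements in terms of the rank and spectrum of the gradients (van Erven et al., 2021). Wang et al. (2019, 2020) add the dimension-free term. Yang et al. (2027) obtain both bounds with a single learner. In these results the choice between the two terms is made once for the whole sequence.

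The closest work is that of Kamijima and Ito (2024), who study exp-concave sequences contaminated by $n$ convex functions. They give a lower bound of $\Omega(\frac d\alpha\log T+\sqrt n)$ and an upper bound of $O(\frac d\alpha\log T+\sqrt{dn\log T})$ for universal methods. They close this gap, also allowing strongly convex rounds, when the moduli are known and the type of each function is revealed. Corollary 3 closes it up to logarithmic factors without this information.

Sakaue (2026) proves a static small-loss bound that corresponds, on the unit ball, to the variance term $\sqrt d\,|z_t|$ and the additive term $\sqrt d$. His bound has no logarithmic factors. Both of our variance terms are at most his.

### 2.2 Adaptive regret

Adaptive algorithms usually combine restarted experts. Hazan and Seshadhri (2009) treat exp-concave functions. Daniely et al. (2015) introduce geometric covering (GC) intervals, and Jun et al. (2017) reach $O(\sqrt{\tau\log T})$ for convex functions. UMA made these guarantees universal. Zhang et al. (2025) give further algorithms with the same rates and extend them to composite losses, and Xie et al. (2026) obtain gradient-variation bounds on intervals. We improve the polynomial dependence on the dimension, and leave the logarithmic factors of UMA for a single type of function unchanged.

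## 3 Main results

### 3.1 Preliminaries

We use the assumptions of Zhang et al. (2019). The constants $D$ and $G$ are known, and the horizon is not.

**Assumption 1.** The domain $\Omega\subset\mathbb R^d$ is closed and convex, with diameter at most $D$.

**Assumption 2.** $\|g_t\|\le G$ for all $t$.

A function $f$ is *$\lambda$-strongly convex* if $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\lambda2\|y-x\|^2$ on $\Omega$. It is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave on $\Omega$.

Our bounds involve an integer $k\in[d]$ and a subspace $S$ with $\dim S\le k$, both chosen in hindsight. Let $g_t^\perp$ be the component of $g_t$ orthogonal to $S$, and define
$$v_t=\min\{kz_t^2,\ r_t^2\}+\|g_t^\perp\|^2\|w_t-u\|^2,\qquad \hat v_t=\min\{kz_t^2,\ \sqrt k\,|z_t|r_t\}+\|g_t^\perp\|^2\|w_t-u\|^2 .$$
Note that $z_t^2\le v_t\le\hat v_t\le2\sqrt k\,r_t^2$ and $v_t\le 2r_t^2$. The choice $k=d$, $S=\mathbb R^d$ gives the variance terms in the table. For an interval $[p,q]$ we write $\tau=q-p+1$ and $b=2\log_2(2\tau)$.

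#### 3.1.1 Technical challenge

Which term of $\min\{dz_t^2,r_t^2\}$ is smaller depends on the unknown comparator. We cannot create one expert for each of the $2^\tau$ possible patterns, since the meta-regret would be linear. Nor can we use the minimum as an ordinary surrogate loss, since it is not convex in $u$.

We first replace $\|w_t-u\|$ by a constant radius $\rho$, using experts centered at earlier decisions. It remains to handle a quadratic in $z_t$ that is truncated at a constant height. HUMA relaxes it to a convex function. RUMA handles it by splitting $z_t$ into scales and learning each scale at its own rate.

### 3.2 A polynomial-time algorithm

#### 3.2.1 Review of UMA

UMA runs ONS and AOGD experts on GC intervals, and creates at most $4n^2$ of them in the first $n$ rounds. Each expert has a learning rate $\eta\le1/(5GD)$ and outputs points $y_t\in\Omega$. The basic surrogate loss, taken from MetaGrad, is
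$$\ell_t^\eta(y)=-\eta z_t(y)+\eta^2z_t(y)^2 .$$
Let $a_1=2\log_2(2q)+5d\ln(\tau+1)+5$, $a_2=1+2\log_2(2q)+\ln(\tau+1)$ and $b_1=2\lceil\log_2(\tau+1)\rceil$. Theorem 2 of Zhang et al. (2019) bounds $\sum_{t=p}^qz_t$ by each of
$$\begin{gathered}10GDa_1b_1+3\sqrt{a_1b_1\textstyle\sum_tz_t^2},\qquad 10GDa_2b_1+3G\sqrt{a_2b_1\textstyle\sum_t\|w_t-u\|^2},\\ 10GDa_2b_1+21GD\sqrt{a_2\tau}.\end{gathered}\tag{2}$$
Their proof needs only one property of the meta-algorithm: every expert whose lifetime $I$ ends at round $n$ satisfies
$$-\sum_{t\in I}\ell_t^\eta(y_t)\le2\log_2(2n).\tag{3}$$
For AOGD experts they use the same inequality with a surrogate that is at least $\ell_t^\eta$, which follows from (3).

#### 3.2.2 Our approach

We keep the meta-algorithm of UMA and add *local experts*. Let $\mathcal G_s=\{2^{-i}:0\le i\le\lceil\log_2s\rceil\}$, so that $|\mathcal G_s|\le s$.

> **Algorithm 1 (shared by HUMA and RUMA).** In round $t$:
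> 1. Create the experts of UMA that start at $t$, each with weight $W=1$.
> 2. Submit $w_t=\sum W\eta\,y_t\big/\sum W\eta$, where the sums range over the active experts.
> 3. Observe $g_t$. Pass $(w_t,g_t)$ to each active expert and multiply its weight by $\exp(-\ell_t^\eta(y_t))$.
> 4. Set $s=t$. For every $\bar w\in\{w_1,\dots,w_s\}$, $k\in[s]$, $\rho\in D\mathcal G_s$ and $\eta\in\mathcal G_s/(40\sqrt kGD)$, create a local expert with weight $s^{-4}$, active in rounds $s+1,\dots,2s$.

Every local expert satisfies
$$\rho\le D,\qquad \eta\sqrt k\,GD\le1/40.\tag{4}$$

We now specify the local expert $(s,\bar w,k,\rho,\eta)$ of HUMA. Put $h=\ln\cosh$ and
$$\delta=\frac{\rho}{\sqrt k},\qquad e_t=\frac{g_t}{\delta\|g_t\|},\qquad x_t(y)=\langle e_t,w_t-y\rangle,\qquad \beta_t=\eta\sqrt k\,\rho\|g_t\|,$$
with $e_t=0$ if $g_t=0$. Define
$$U_t(y)=\frac{24}{\delta^2}\|y-\bar w\|^2+\sum_{i=s+1}^t\beta_i^2h(x_i(y)),\qquad H_t(y)=\nabla^2U_t(y),$$
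$$F_t(y)=k\sum_{i=s+1}^t\ell_i^\eta(y)+U_t(y)+4\ln\det\Big(\frac{\delta^2}{48}H_t(y)\Big).$$
In round $t$ the expert outputs a point $y_t\in\Omega$ within distance $D/s$ of $y_t^*=\arg\min_\Omega F_{t-1}$. Adding the log-determinant of the Hessian to the objective is the volumetric regularization that Jézéquel et al. (2022) used for portfolio selection.

**Theorem 1.** *Under Assumptions 1 and 2, HUMA satisfies the three bounds (2). Moreover, for every $[p,q]$, $u\in\Omega$, $k\in[d]$ and subspace $S$ with $\dim S\le k$,*
$$\sum_{t=p}^qz_t\le13\sqrt{\hat ab\sum_{t=p}^q\hat v_t}+81\sqrt k\,GD\,\hat ab,\qquad \hat a=10\ln(2q)+27 .$$
*Round $t$ takes $\mathrm{poly}(d,t)$ elementary operations and Euclidean projections onto $\Omega$.*

**Remark.** The theorem also improves the purely exp-concave case. It gives $\widetilde O(d/\alpha+\sqrt d\,GD)$ on every interval (Corollary 3), where (2) gives $\widetilde O(d/\alpha+dGD)$.

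### 3.3 A universal algorithm with the round-wise variance

RUMA is Algorithm 1 with a different local expert, which runs mirror descent over distributions. Its regularizer adds up relative entropies after Gaussian smoothing at several scales. The design draws on chaining (Audibert and Bousquet, 2007; Gaillard and Gerchinovitz, 2015), multiscale entropic regularization (Bubeck et al., 2018), and the use of Gaussian comparators in exponential weights (van der Hoeven et al., 2018).

Given $(s,\bar w,k,\rho,\eta)$, set $\kappa=\sqrt{8\ln(2s)}$ and $J=\lceil\log_2(3\sqrt k)\rceil$. For $0\le j\le J$, set
$$\delta_j=\frac{2^{j+1}\rho}{\sqrt k},\qquad\sigma_j=\frac{\delta_j}{4\kappa},\qquad\theta_j=\frac{\eta\rho^2}{\delta_j^2}.$$
Then $2\le J\le2\log_2(2k)\le2k$ and $6\rho\le\delta_J\le12\rho$.

Fix two finite nets, each a subset of the set it covers:

- a $(\rho/s)$-net of $\{y\in\Omega:\|y-\bar w\|\le\rho\}$ that contains $\bar w$;
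- a $(1/s)$-net, in operator norm, of the orthogonal projections of rank at most $k$, that contains $0$.

Let $\mathcal P$ be the set of mixtures of the Gaussians
$$N\big(u',\ \sigma_0^2(I-\Pi+\Pi/s)\big),\tag{5}$$
where $u'$ and $\Pi$ range over these nets. Write $P^{(j)}=P*N(0,\sigma_j^2I)$, and define
$$\Delta(P,P')=\frac{\mathrm{KL}(P\|P')}{\eta k}+\sum_{j=0}^{J-1}\frac{\mathrm{KL}(P^{(j)}\|P'^{(j)})}{\theta_j},$$
$$c_t(y)=\min\{z_t(y)^2,G^2D^2\}+\min\{kz_t(y)^2,\rho^2\|g_t\|^2\},\qquad\gamma_t(y)=z_t(y)-100\eta\,c_t(y).$$

> **Algorithm 2 (local expert of RUMA).** Start from $P_{s+1}=N(\bar w,\sigma_0^2I)$. In round $t$, output the mean $y_t$ of $P_t$, and then choose
> $$P_{t+1}\in\arg\max_{P\in\mathcal P}\ \big\{\mathbb E_P\gamma_t-\Delta(P,P_t)\big\}.$$

The output lies in $\Omega$ because all component means do. The log-densities of members of $\mathcal P$, and of their smoothed versions, are uniformly $O(1+\|y\|^2)$ in absolute value. By dominated convergence, the objective is continuously differentiable in the mixture weights. In particular, the maximum is attained.

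**Theorem 2.** *Under Assumptions 1 and 2, RUMA satisfies the three bounds (2). Moreover, for every $[p,q]$, $u\in\Omega$, $k\in[d]$ and subspace $S$ with $\dim S\le k$,*
$$\sum_{t=p}^qz_t\le175\sqrt{ab\sum_{t=p}^qv_t}+81\sqrt k\,GD\,ab,\qquad a=180\log_2(2k)\ln(2q).$$

Both theorems hold for arbitrary, adaptively chosen vectors $g_t$. Curvature enters only in the following consequence.

**Corollary 3.** *Partition $[p,q]$ arbitrarily into sets $I_{\rm cvx}$, $I_{\exp}$ and $I_{\rm sc}$ on which $f_t$ is convex, $\alpha$-exp-concave and $\lambda$-strongly convex, respectively. Let $k\in[d]$ be at least the rank of $\{g_t:t\in I_{\exp}\}$. Put $\hat L=\log_2(2\tau)\log_2(2q)$ and $L=\hat L\log_2(2k)$. The regret of RUMA on $[p,q]$ is*
$$O\Big(GD\sqrt{L|I_{\rm cvx}|}+L\Big(\frac k\alpha+\frac{G^2}\lambda+\sqrt k\,GD\Big)\Big),$$
*and that of HUMA is*
$$O\Big(k^{1/4}GD\sqrt{\hat L|I_{\rm cvx}|}+\hat L\Big(\frac k\alpha+\frac{\sqrt k\,G^2}\lambda+\sqrt k\,GD\Big)\Big).$$

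The next result shows that no monotone function of $|z_t|$ and $r_t$ can do substantially better than the one in (1).

**Proposition 4.** *Fix $T\ge d$, $R\ge0$ and a function $\varphi\ge0$ that is nondecreasing in both arguments. Suppose that on every domain satisfying Assumption 1, some algorithm guarantees*
$$\sum_{t=1}^Tz_t\le\sqrt{\sum_{t=1}^T\varphi(|z_t|,r_t)}+R$$
*for all $u\in\Omega$ and all gradients satisfying Assumption 2. Then, for all $0<z\le r\le GD$,*
$$\sqrt{\varphi(z,r)}\ge\tfrac16\sqrt{\min\{dz^2,r^2\}}-R/\sqrt T .$$

**Remark.** Among bounds whose additive term is $o(\sqrt T)$, the variance in (1) is therefore pointwise optimal up to logarithmic factors. In Corollary 3, the learner knows neither the partition, nor the moduli, nor $k$, and the bound does not depend on the ambient dimension. The term $\sqrt k\,GD$ is dominated by $k/\alpha$ whenever $\alpha GD\le\sqrt k$.

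## 4 Analysis

### 4.1 Proof of Theorem 1

We need three lemmas. The first bounds the meta-regret.

**Lemma 1.** *Suppose an expert with initial weight $\pi$ becomes active in round $s+1$ and is still active in round $n$. Then $-\sum_{t=s+1}^n\ell_t^\eta(y_t)\le\ln(5n^2/\pi)$.*

With $\pi=1$ this gives (3), and hence (2). The second lemma bounds the regret of a local expert.

**Lemma 2.** *Let $s<n\le2s$, let $u\in\Omega$ satisfy $\|u-\bar w\|\le\rho$, and let $\dim S\le k$. The local expert $(s,\bar w,k,\rho,\eta)$ of HUMA satisfies*
$$\eta\sum_{t=s+1}^nz_t+\sum_{t=s+1}^n\ell_t^\eta(y_t)\le A+C\eta^2\sum_{t=s+1}^n\Phi_t\tag{6}$$
*with $A=25+4\ln(2s)$, $C=1$ and $\Phi_t=z_t^2+\min\{kz_t^2,\sqrt k|z_t|\rho\|g_t\|\}+\rho^2\|g_t^\perp\|^2$.*

The third lemma finds suitable local experts for a given comparator.

**Lemma 3.** *For every $[p,q]$ and $u\in\Omega$, the rounds $p+1,\dots,q$ can be split into at most $b$ intervals with the following property. Each piece $[s+1,n]$ has $n\le2s$, and there are $\bar w\in\{w_1,\dots,w_s\}$ and $\rho\in D\mathcal G_s$ such that $\|u-\bar w\|\le\rho$ and*
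$$\rho\le4\max\{\|w_t-u\|,\ D/(n-s)\}\quad\text{for all }s<t<n.$$

Fix a piece with its $\bar w$ and $\rho$. We may assume $k\le s$. Otherwise, replace $k$ by $s$ and $S$ by the span of the gradients in the piece, which does not increase any term of the bound. Let $Z$ and $V$ be the sums of $z_t$ and $\hat v_t$ over the piece.

From the definitions,
$$\Phi_t\le17\hat v_t\ \text{ if }\rho\le4\|w_t-u\|,\qquad\Phi_t\le\hat v_t+2\sqrt k\,G^2D\rho\ \text{ always}.\tag{7}$$
In each round $t<n$, either the first case applies or $\rho\le4D/(n-s)$. In round $n$ we use $\rho\le D$. Hence $\sum_t\Phi_t\le17V+10\sqrt k\,G^2D^2$.

The rest of the argument is valid for any $C\le200$ and $A\ge5$. By (4), $10C\eta^2\sqrt k\,G^2D^2\le2$. Lemma 1 gives $-\sum_t\ell_t^\eta(y_t)\le6\ln(2q)$. So (6) implies, for every $\eta$ in the grid,
$$Z\le\frac{A'}{\eta}+17C\eta V,\qquad A'=A+6\ln(2q)+2 .$$

Let $\eta_*=\sqrt{A'/(17CV)}$ and $\eta_0=1/(40\sqrt kGD)$. Since $V\le2\sqrt k\,sG^2D^2$, we have $\eta_*\ge\eta_0/s$. If $\eta_*\le\eta_0$, the grid contains an $\eta\in[\eta_*/2,\eta_*]$, which gives $Z\le3\sqrt{17CA'V}$. Otherwise, $\eta=\eta_0$ gives $Z\le2A'/\eta_0$. In both cases
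$$Z\le3\sqrt{17CA'V}+80\sqrt k\,GDA'.\tag{8}$$

For HUMA, $A'\le\hat a$ and $3\sqrt{17C}\le13$. We sum (8) over the pieces by the Cauchy–Schwarz inequality and add $z_p\le GD$. This proves the regret bound. The running time is established in Section 4.3. ∎

### 4.2 Proofs of Lemmas 1 and 3

*Lemma 1.* This is the potential argument of van Erven and Koolen (2016) and Zhang et al. (2019). Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the active experts satisfy
$$\sum We^{-\ell_t^\eta(y_t)}\le\sum W+\Big\langle g_t,\sum W\eta(w_t-y_t)\Big\rangle=\sum W.$$
Thus Step 3 never increases the total weight. After round $n$, every weight is at most the total initial weight created so far, which is at most $4n^2+n\le5n^2$. Taking logarithms finishes the proof. ∎

*Lemma 3.* Let $m_t=\max\{D/\tau,\min_{p\le i\le t}\|w_i-u\|\}$. Label each $t\in[p,q-1]$ by the pair
$$\big(\lfloor\log_2(D/m_t)\rfloor,\ \lfloor\log_2t\rfloor\big).$$
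Both coordinates are nondecreasing. The first changes at most $\log_2\tau$ times. The second changes at most $1+\log_2\tau$ times, because $q\le p\tau$. So there are at most $b$ maximal runs $[s,n-1]$ with a constant label. Each has $n\le2s$, and the shifted runs $[s+1,n]$ partition $[p+1,q]$.

Let $\bar w$ be the closest point to $u$ among $w_p,\dots,w_s$. Let $\rho$ be the smallest element of $D\mathcal G_s$ that is at least $m_s$. Then $\|u-\bar w\|\le\rho\le\max\{2m_s,D/s\}$. For $s<t<n$, the common label gives $m_s\le2m_t\le2\max\{D/\tau,\|w_t-u\|\}$. The claim follows from $n-s\le\min\{s,\tau\}$. ∎

### 4.3 Proof of Lemma 2

We use the following properties of $h=\ln\cosh$:
$$0\le h(x)\le\min\{x^2,|x|\},\qquad h''=e^{-2h}\ge1-2h,\qquad|h'''|\le2h'',\qquad-2h''\le h''''\le4h''.$$

*Step 1: convexity.* Write $H=H_t(y)=48\delta^{-2}I+\sum_i\omega_ie_ie_i^\top$, where $\omega_i=\beta_i^2h''(x_i(y))$. Put $K_{ij}=e_i^\top H^{-1}e_j$. Then $\sum_j\omega_jK_{ij}^2\le K_{ii}\le1/48$.

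Differentiate along a direction $\zeta$, and let $\zeta_i=\langle e_i,\zeta\rangle$. We have $|\dot\omega_i|\le2\omega_i|\zeta_i|$ and $-2\omega_i\zeta_i^2\le\ddot\omega_i\le4\omega_i\zeta_i^2$. The second derivative of $\ln\det H$ is
$$\sum_i\ddot\omega_iK_{ii}-\sum_{i,j}\dot\omega_i\dot\omega_jK_{ij}^2 .$$
The double sum equals $\|H^{-1/2}\dot HH^{-1/2}\|_F^2\ge0$. By $|\zeta_i\zeta_j|\le(\zeta_i^2+\zeta_j^2)/2$, it is at most $4\sum_i\omega_i\zeta_i^2K_{ii}$. Since $\sum_i\omega_i\zeta_i^2\le\zeta^\top H\zeta$, we obtain
$$-\tfrac18H\preceq\nabla^2\ln\det H\preceq\tfrac1{12}H,\qquad\text{and hence}\qquad\nabla^2F_t\succeq\tfrac12H_t.\tag{9}$$

Together with (4), these bounds give $24\delta^{-2}I\preceq\nabla^2F_t\preceq O(s)\delta^{-2}I$. Projected gradient descent therefore reaches accuracy $D/s$ in $O(s\log(2s))$ iterations, each of cost $\mathrm{poly}(d,s)$. The number of active experts is polynomial in $t$. The generalized projections of the ONS experts are quadratic programs with condition number $O(t)$, which the same method solves to any inverse-polynomial accuracy. This gives the running time in Theorem 1.

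*Step 2: one round.* We claim that
$$F_t(y)\ge F_{t-1}(y_t^*)+k\ell_t^\eta(y_t^*)\qquad\text{for all }y\in\Omega.\tag{10}$$
Let $\zeta=y-y_t^*$, $x=x_t(y)$ and $\nu=e_t^\top H_{t-1}(y)^{-1}e_t\le1/48$. By the matrix determinant lemma,
$$\begin{aligned}F_t(y)-F_{t-1}(y)-k\ell_t^\eta(y)&=\beta_t^2h(x)+4\ln\big(1+\beta_t^2h''(x)\nu\big)\\&\ge2\beta_t^2\nu\big(2h(x)+h''(x)\big)\ge2\beta_t^2\nu.\end{aligned}\tag{11}$$
The function $k\ell_t^\eta$ is convex, with gradient $(1-2\eta z_t(\cdot))\beta_te_t$. By (9) and the optimality of $y_t^*$, there is a point $y'$ between $y_t^*$ and $y$ such that
$$F_{t-1}(y)+k\ell_t^\eta(y)-F_{t-1}(y_t^*)-k\ell_t^\eta(y_t^*)\ge\tfrac14\zeta^\top H_{t-1}(y')\zeta-\tfrac{16}{15}\beta_t|\langle e_t,\zeta\rangle|.\tag{12}$$

If $\|\zeta\|\ge\delta/4$, the right side is at least $(3-\frac{16}{15}\beta_t)\|\zeta\|/\delta\ge0$. Otherwise $|x_i(y')-x_i(y)|\le1/4$ for all $i$, so $H_{t-1}(y')\succeq e^{-1/2}H_{t-1}(y)$. With $X=(\zeta^\top H_{t-1}(y)\zeta)^{1/2}$, the right side of (12) is then at least
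$$\tfrac14e^{-1/2}X^2-\tfrac{16}{15}\beta_t\sqrt\nu\,X\ge-\big(\tfrac{16}{15}\big)^2e^{1/2}\beta_t^2\nu\ge-2\beta_t^2\nu .$$
In both cases, adding (11) proves (10).

*Step 3: the comparator.* Since $\min_\Omega F_s=0$, iterating (10) gives $k\sum_{t=s+1}^n\ell_t^\eta(y_t^*)\le F_n(u)$. We bound the terms of $F_n(u)$. First, $24\delta^{-2}\|u-\bar w\|^2\le24k$. Next, $\beta_tx_t(u)=\eta kz_t$, so
$$\beta_t^2h(x_t(u))\le k\eta^2\min\{kz_t^2,\sqrt k|z_t|\rho\|g_t\|\}.$$
Finally, $\frac{\delta^2}{48}H_n(u)\preceq I+k\eta^2\rho^2\sum_tg_tg_t^\top$. Hadamard's inequality, in an orthonormal basis adapted to $S$, gives
$$\ln\det\Big(\frac{\delta^2}{48}H_n(u)\Big)\le k\ln(1+s)+\frac{k\eta^2\rho^2}{48}\sum_t\|g_t^\perp\|^2 ,$$
where on $S^\perp$ we used the sharper bound $\frac{\delta^2}{48}H_n(u)\preceq I+\frac{k\eta^2\rho^2}{48}\sum_tg_tg_t^\top$, which holds because $h''\le1$.

Dividing by $k$ proves (6) for the points $y_t^*$, with $24+4\ln(2s)$ in place of $A$. Replacing $y_t^*$ by $y_t$ costs at most $s\cdot\frac{16}{15}\eta G\cdot D/s\le1$. ∎

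### 4.4 Proof of Theorem 2

Lemmas 1 and 3 do not depend on how the local experts work, so (2) holds for RUMA. Lemma 2 is replaced by the following.

**Lemma 4.** *Under the conditions of Lemma 2, the local expert of RUMA satisfies (6) with $A=170\log_2(2k)\ln(2s)$, $C=200$ and*
$$\Phi_t=z_t^2+\min\{kz_t^2,\rho^2\|g_t\|^2\}+\rho^2\|g_t^\perp\|^2 .$$

This $\Phi_t$ satisfies (7) with $v_t$ in place of $\hat v_t$. Hence (8) holds with $V=\sum_tv_t$. Now $A'\le a$ and $3\sqrt{17C}\le175$. Summing over the pieces as before proves the theorem. ∎

### 4.5 Proof of Lemma 4

Let $\epsilon=e^{-\kappa^2/4}=(2s)^{-2}$. The key step is a stability bound, proved in Section 4.6.

**Lemma 5.** *For every $P\in\mathcal P$, $\ \mathbb E_P\gamma_t-\Delta(P,P_t)\le(\epsilon-\ell_t^\eta(y_t))/\eta$.*

Fix $Q\in\mathcal P$. The derivative of $\mathrm{KL}(\cdot\|P_t)$ at $P_{t+1}$ in the direction $Q-P_{t+1}$ is
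$$\mathrm{KL}(Q\|P_t)-\mathrm{KL}(Q\|P_{t+1})-\mathrm{KL}(P_{t+1}\|P_t).$$
The same holds for the smoothed laws, because smoothing is linear. So the optimality of $P_{t+1}$ gives
$$\mathbb E_Q\gamma_t\le\mathbb E_{P_{t+1}}\gamma_t-\Delta(P_{t+1},P_t)+\Delta(Q,P_t)-\Delta(Q,P_{t+1}).$$
Apply Lemma 5 and sum over $t=s+1,\dots,n$. Since $s\epsilon\le1/4$,
$$\eta\sum_t\mathbb E_Q\gamma_t+\sum_t\ell_t^\eta(y_t)\le\eta\Delta(Q,P_{s+1})+\tfrac14.\tag{13}$$
Now take $Q$ to be the Gaussian (5) with $\|u'-u\|\le\rho/s$ and with $\Pi$ within $1/s$ of the projection onto $S$.

*The divergence.* Smooth both $Q$ and $P_{s+1}$ by $N(0,\sigma^2I)$, where $\sigma\ge0$. The covariance of the first is at most that of the second, so their relative entropy is at most
$$\frac{\rho^2}{2(\sigma_0^2+\sigma^2)}+\frac k2\ln\frac{\sigma_0^2+\sigma^2}{\sigma_0^2/s+\sigma^2}.$$
Here $\sigma_0^2=\rho^2/(4\kappa^2k)\le\rho^2/(22k)$. For $\sigma=0$ the expression is $2\kappa^2k+\frac k2\ln s\le3\kappa^2k$. For $\sigma=\sigma_j$ it is at most $(\rho^2+k\sigma_0^2)/(2\sigma_j^2)\le9\kappa^2\rho^2/\delta_j^2$. Therefore
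$$\eta\Delta(Q,P_{s+1})\le(9J+3)\kappa^2\le168\log_2(2k)\ln(2s).$$

*The penalty.* We have $|z_t(u')-z_t|\le G\rho/s$ and $\|(I-\Pi)g_t\|\le\|g_t^\perp\|+G/s$. Hence
$$\begin{aligned}\mathbb E_{y\sim Q}\,z_t(y)^2&\le z_t(u')^2+\sigma_0^2\big(2\|g_t^\perp\|^2+3G^2/s\big)\\&\le2z_t^2+\rho^2\|g_t^\perp\|^2/k+3G^2D^2/s.\end{aligned}$$
The expectation of a minimum is at most the minimum of the expectations, so $\mathbb E_Qc_t\le2\Phi_t+6kG^2D^2/s$. By (4),
$$\eta\sum_t\mathbb E_Q\gamma_t\ge\eta\sum_tz_t-200\eta^2\sum_t\Phi_t-\tfrac1{40}-\tfrac38 .$$
Substitute both estimates into (13). The remaining constants sum to less than $1\le2\ln(2s)$, which gives the stated $A$. ∎

### 4.6 Proof of Lemma 5

We first split the identity function into scales. Let $\xi,\xi'$ be independent standard normal variables. For $x\in\mathbb R$ define
$$\chi_j(x)=x\,\mathbf 1\{|x|>\delta_j\},\qquad\psi_j(x)=\mathbb E\chi_j(x+\sigma_j\xi),$$
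$$\phi_*(x)=x-\psi_0(x),\qquad\phi_j(x)=\chi_j(x)-\mathbb E\chi_{j+1}(x+\sqrt3\sigma_j\xi').$$

**Lemma 6.**

*(a) If $Y$ is Gaussian with $|\mathbb EY|\le\delta_j/2$ and standard deviation at most $2\sigma_j$, then $\mathbb E\chi_j(Y)^2\le\delta_j^2\epsilon$ and $\mathbb E|\chi_j(Y)|\le\delta_j\epsilon$.*

*(b) We have $|\phi_*|\le\delta_0$, $|\phi_j|\le3\delta_j$, and*
$$x=\phi_*(x)+\sum_{j<J}\mathbb E\phi_j(x+\sigma_j\xi)+\psi_J(x).$$

*(c) With $m(x)=\min\{kx^2,\rho^2\}$,*
$$2k\phi_*(x)^2+\sum_{j<J}\frac{\rho^2}{\delta_j^2}\,\mathbb E\phi_j(x+\sigma_j\xi)^2\le35\,m(x)+20J\rho^2\epsilon .$$

Lemma 5 is trivial if $g_t=0$, so let $\hat g=g_t/\|g_t\|$. Define
$$x(y)=\begin{cases}\langle\hat g,w_t-y\rangle&\text{if }|\langle\hat g,w_t-\bar w\rangle|\le2\rho,\\ \langle\hat g,\bar w-y\rangle&\text{otherwise.}\end{cases}$$
In both cases $z_t(y)-\|g_t\|x(y)$ is constant in $y$. Under each Gaussian (5), $x(y)$ has mean in $[-3\rho,3\rho]$ and variance at most $\sigma_0^2$. Lemma 6(a), applied to $x(y)+\sigma_J\xi$, gives
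$$|\mathbb E_P\psi_J(x)|\le12\rho\epsilon\qquad\text{for all }P\in\mathcal P.\tag{14}$$

Next we show that
$$35\|g_t\|^2\,\mathbb E_{P_t}m(x)+z_t(y_t)^2\le70\,\mathbb E_{P_t}c_t.\tag{15}$$
Under a component with mean $u'$, the event $|z_t(y)|\ge|z_t(u')|$ has probability at least $1/2$. Since $|z_t(u')|\le GD$, Jensen's inequality over the components gives
$$z_t(y_t)^2\le2\,\mathbb E_{P_t}\min\{z_t(y)^2,G^2D^2\}.$$
In the first case of the definition of $x$, $\|g_t\|^2m(x)$ equals the second term of $c_t$. In the second case, every component has $|z_t(u')|\ge\rho\|g_t\|$. The second term of $c_t$ then has mean at least $\rho^2\|g_t\|^2/2$, while $m\le\rho^2$. This proves (15).

For $\theta>0$ and bounded $f$ with $\theta f\le1$, the Donsker–Varadhan inequality and the bound $e^x\le1+x+x^2$ for $x\le1$ give
$$\mathbb E_Pf-\tfrac1\theta\mathrm{KL}(P\|P')\le\tfrac1\theta\ln\mathbb E_{P'}e^{\theta f}\le\mathbb E_{P'}f+\theta\,\mathbb E_{P'}f^2 .$$
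We apply this once for each term of $\Delta$:

- to $(P,P_t)$, with $\theta=\eta k$ and $f=\|g_t\|\phi_*(x)-100\eta c_t$;
- to $(P^{(j)},P_t^{(j)})$, with $\theta=\theta_j$ and $f=\|g_t\|\phi_j(x)$, for each $j<J$.

By Lemma 6(b) and (4), $\theta f\le2\eta\sqrt k\,\rho G\le1$ in every case. The law of $x$ under $P^{(j)}$ is the law of $x+\sigma_j\xi$ under $P$. Adding the inequalities and using Lemma 6(b), Lemma 6(c) and (14), we get
$$\begin{aligned}\mathbb E_P\gamma_t-\Delta(P,P_t)\le{}&z_t(y_t)-100\eta\,\mathbb E_{P_t}c_t+35\eta\|g_t\|^2\,\mathbb E_{P_t}m(x)\\&+2\cdot10^4\eta^3k\,\mathbb E_{P_t}c_t^2+24G\rho\epsilon+20J\eta G^2\rho^2\epsilon .\end{aligned}$$

By $c_t\le2G^2D^2$ and (4), the term with $c_t^2$ is at most $25\eta\,\mathbb E_{P_t}c_t$. By $J\le2k$ and (4), the last two terms sum to at most $\epsilon/\eta$. Finally, (15) bounds the whole right side by $z_t(y_t)-\eta z_t(y_t)^2+\epsilon/\eta$. ∎

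### 4.7 Proof of Lemma 6

(a) By the Cauchy–Schwarz inequality,
$$\mathbb E[\xi^2\mathbf 1\{|\xi|>\kappa\}]\le\sqrt{6e^{-\kappa^2/2}}\le\kappa^2\epsilon.$$
In particular, $\Pr(|\xi|>\kappa)\le\epsilon$. Write $Y=\mu+\sigma\xi$ with $\sigma\le\delta_j/(2\kappa)$. If $|Y|>\delta_j$, then $\sigma|\xi|>\delta_j/2\ge|\mu|$. Hence $|\chi_j(Y)|\le(\delta_j/\kappa)|\xi|\mathbf 1\{|\xi|>\kappa\}$, which gives the first bound. The second follows from $|\chi_j|\le\chi_j^2/\delta_j$.

(b) Let $\bar\chi_j(x)=x-\chi_j(x)$, so that $|\bar\chi_j|\le\delta_j$. Put $Y=x+\sigma_j\xi$ and $Y'=Y+\sqrt3\sigma_j\xi'$. Then $Y'\sim N(x,\sigma_{j+1}^2)$ and $\mathbb E[Y'\mid Y]=Y$, so
$$\phi_j(Y)=\mathbb E[\chi_j(Y)-\chi_{j+1}(Y')\mid Y]=\mathbb E[\bar\chi_{j+1}(Y')-\bar\chi_j(Y)\mid Y].\tag{16}$$
The first form gives $\mathbb E\phi_j(Y)=\psi_j(x)-\psi_{j+1}(x)$, and the identity follows by telescoping. The second form gives $|\phi_j|\le3\delta_j$. Also, $|\phi_*(x)|=|\mathbb E\bar\chi_0(x+\sigma_0\xi)|\le\delta_0$.

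(c) We bound $\mathbb E\phi_j(Y)^2$ in three cases.

- If $|x|\le\delta_j/2$, the first form in (16), Jensen's inequality and (a) give the bound $10\delta_j^2\epsilon$.
- If $|x|\ge4\delta_j$, the integrand in the second form vanishes unless $|Y|\le\delta_j$ or $|Y'|\le\delta_{j+1}$. Each event has probability at most $\epsilon$, which gives the bound $18\delta_j^2\epsilon$.
- If $\delta_j/2<|x|<4\delta_j$, we use the bound $9\delta_j^2$. This case occurs for at most three values of $j$, and only if $|x|>\delta_0/2$, in which case $m(x)=\rho^2$.

The sum over $j$ in (c) is thus at most $27m(x)+18J\rho^2\epsilon$.

If $|x|>\delta_0/2$, then $2k\phi_*(x)^2\le2k\delta_0^2=8m(x)$. Otherwise (a) gives $|\phi_*(x)|\le|x|+\delta_0\epsilon$, so $2k\phi_*(x)^2\le4m(x)+16\rho^2\epsilon^2$. The claim follows from $\epsilon\le1/4$ and $J\ge2$. ∎

## 5 Conclusion and future work

The two second-order bounds of UMA can be merged round by round. As a result, the regret on an interval is, up to logarithmic factors and an additive $\sqrt d\,GD$, the sum of the rates for the types of functions it contains. We reach this bound only with an inefficient algorithm, since RUMA optimizes over mixtures with exponentially many components. HUMA runs in polynomial time, although it is slower than UMA, and its variance can exceed that of RUMA by a factor of $\sqrt d$. Whether (1) can be attained in polynomial time remains open.

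## Appendix A. Additional proofs

### A.1 Proof of Corollary 3

We use the standard self-bounding argument, as in Kamijima and Ito (2024). Let $S$ be the span of $\{g_t:t\in I_{\exp}\}$, and put $\Gamma_t=z_t-(f_t(w_t)-f_t(u))\ge0$.

For $t\in I_{\exp}$, concavity of $e^{-\alpha f_t}$ gives $1+\alpha z_t>0$ and $f_t(w_t)-f_t(u)\le\frac1\alpha\ln(1+\alpha z_t)$. For $x>-1$ we have $x-\ln(1+x)\ge\frac14\min\{x^2,|x|\}$, so $\Gamma_t\ge\frac14\min\{\alpha z_t^2,|z_t|\}$. Since $g_t^\perp=0$,
$$v_t\le\hat v_t\le\min\{kz_t^2,\sqrt k\,GD|z_t|\}\le4\big(k/\alpha+\sqrt k\,GD\big)\Gamma_t .$$
For $t\in I_{\rm sc}$ we have $v_t\le2r_t^2\le4G^2\Gamma_t/\lambda$. For $t\in I_{\rm cvx}$ we have $v_t\le2G^2D^2$.

Let $\Gamma=\sum_t\Gamma_t$ and $M=4(k/\alpha+\sqrt k\,GD+G^2/\lambda)$. By Theorem 2, the regret against $u$ is at most
$$175GD\sqrt{2ab|I_{\rm cvx}|}+\big(175\sqrt{abM\Gamma}-\Gamma\big)+81\sqrt k\,GD\,ab .$$
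The bracket is at most $175^2abM/4$, which proves the bound for RUMA. For HUMA, use Theorem 1 and $\hat v_t\le2\sqrt k\,r_t^2$ on $I_{\rm sc}\cup I_{\rm cvx}$. ∎

### A.2 Proof of Proposition 4

Let $m=\min\{d,\lfloor r^2/z^2\rfloor\}$, so that $mz^2\ge\frac12\min\{dz^2,r^2\}$. Take
$$\Omega=\Big[-\frac z{2G},\frac z{2G}\Big]^m\times\{0\}^{d-m},$$
whose diameter is at most $r/G\le D$. Let $g_t$ cycle through the first $m$ coordinate directions, with length $G$ and independent uniform signs. Then $|z_t|\le z$ and $r_t\le r$ for all $u$, so the assumed bound is at most $\sqrt{T\varphi(z,r)}+R$.

On the other hand, $\mathbb E\langle g_t,w_t\rangle=0$, and each coordinate is used at least $T/(2m)$ times. Khintchine's inequality gives
$$\mathbb E\max_{u\in\Omega}\sum_{t=1}^Tz_t(u)\ge m\cdot\frac z2\sqrt{\frac T{4m}}=\frac z4\sqrt{mT}\ge\frac16\sqrt{T\min\{dz^2,r^2\}}.$$
Comparing the two bounds and dividing by $\sqrt T$ proves the claim. ∎
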